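# Approximate Greedy Detection of Multiple Periods up to $n^{2/3}$ in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An event with several interwoven periods can be described by a set of timeslots, that is, residue classes of timestamps. The Timeslot Coverage Model (TiCom) of Yuan et al. picks such a set greedily. For a sequence of length $n$ and periods up to $L$, it spends about $nL$ operations keeping the scores of all $\Theta(L^2)$ candidates current. We ask whether a detector has to look at every candidate, and show that it does not. Our randomized algorithm carries out the entire greedy selection in expected time $O((n+L^3/n)\,n^{\eta})$ for any fixed $\eta>0$, which is almost linear for $L\le n^{2/3}$. It requires positive and negative observations each to fill a fixed fraction of the sequence, and it may misjudge a timeslot of period $l$ by $\varepsilon/l$, for any fixed $\varepsilon>0$. The sequence is otherwise arbitrary. Higher accuracy is more costly. Under the randomized Strong Exponential Time Hypothesis, for $L=n^\lambda$ with $1/2<\lambda<1$ and score weight $1/2<\alpha<1$, every algorithm that is exact or depends polynomially on $1/\varepsilon$ needs time $L^{2-o(1)}$.

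## 1 INTRODUCTION

Many recurring events follow several schedules at once. A server, for instance, is busy whenever one of many periodic jobs is running, and its log may be noisy and incomplete. Yuan et al. [18] model such an event as a union of timeslots. Their algorithm TiCom repeatedly adds the timeslot that most improves a coverage score.

Without prior knowledge, every timeslot with period at most $L$ is a candidate. Covering one timestamp changes about $L$ scores, so the implementation in [18] makes up to $nL$ updates. In this paper we study whether the same selection can be made in less time than it takes to list the candidates. There are three obstacles:

- **Problem 1:** A good timeslot may contain only $n/L$ timestamps, and no shorter period need hint at it.
- **Problem 2:** Weak effects of many short periods may add up. There can be too many combinations to try.
- **Problem 3:** Each selection changes the other scores in both directions, and there may be $\Omega(L)$ selections. Even a linear-time search per selection would cost $nL$.

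We split the score of a timeslot into a part inherited from shorter periods and a remainder, its *excess*. The large sieve inequality shows that few timeslots ever have a large excess, and sparse Fourier methods find them as the data change. A potential function then identifies about $L^{3/2}$ combinations of short periods that represent all the others.

Our contributions are as follows.

- We compute a whole run of TiCom, to any fixed accuracy, in expected time $O((n+L^3/n)n^\eta)$, provided both kinds of observation have fixed positive density (Theorem 1). At $L=n^{2/3}$ there are about $n^{4/3}$ candidates, and the cost falls from $n^{5/3}$ to $n^{1+\eta}$.
- For algorithms that depend polynomially on the accuracy, we give a conditional lower bound of $L^{2-o(1)}$ in the range stated in the abstract (Theorem 2), and a matching algorithm (Theorem 3).

Section 2 reviews related work and Section 3 defines the task. Section 4 gives the model, the lower bound and the algorithm. Section 5 analyzes the algorithm and Section 6 concludes.

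## 2 RELATED WORK

### 2.1 Period Detection

Li et al. [10] fold an incomplete sequence at every trial period. Yuan et al. [18] treat multiple periods, prove that maximizing their score over a given candidate set is NP-hard, and propose TiCom. We accelerate their greedy loop. We do not treat their additional permutation test, and we make no claim about the global optimum.

The fast folding algorithm [12, 13] shares partial sums among trial periods, but still produces a value for every period and phase. Amir et al. [2] study *cadences*, which are timeslots on which a string is constant, and ask about approximate versions. Funakoshi et al. [5] count cadences with $k$ terms over a fixed alphabet in time $O((n^2/k^2+kn)/\log n)$. Up to logarithms, all these methods pay for every candidate. We know of no earlier worst-case bound of order $L^{2-c}$ for even one approximate step of TiCom.

### 2.2 Techniques

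The excess is the projection onto a Ramanujan subspace [15]. Hashing by dilation and locating by phases come from sparse Fourier transforms [6, 8]. We also use Taylor expansion near an FFT grid [3], sampling of pairs as in the randomized Hough transform [17], and dyadic batching of updates [4]. Lemma 1 is the Rademacher–Menshov argument applied to the large sieve [11]. Our potential function uses Rankin's trick and was suggested by the spread method for sunflowers [1]. The lower bound combines splitting of variables [16] with their encoding as residues [14].

## 3 PROBLEM SETTING AND OBJECTIVE

The input is a sequence $o_0,\dots,o_{n-1}\in\{1,-1,0\}$, where $0$ marks a missing observation. Let $T=\{t:o_t=1\}$ and $F=\{t:o_t=-1\}$.

**Definition 1.** The *timeslot* $s=[l:i]$ is the set of integers congruent to $i$ modulo its *period* $l(s)=l$. Its *ancestors* are the timeslots $s_d=[d:i]$ with $d\mid l$. If $c$ is an ancestor of $s$, then $l(s)/l(c)$ is the *relative period* of $s$ in $c$. The *candidates* are the timeslots with periods from $2$ to $L$.

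**Definition 2** [18]. For $\alpha\in[0,1]$, a set of timeslots with union $U$ has *score*
$$(1-\alpha)\frac{|T\cap U|}{|T|}+\alpha\frac{|F\setminus U|}{|F|}.$$
The *gain* $\Delta(s)$ is the change in score when $s$ is added to the timeslots selected so far.

**Definition 3.** An *$\varepsilon$-greedy run* is a sequence of selected candidates such that:

1. When $s$ is selected, $\Delta(s)>0$, and $\Delta(s)\ge\Delta(s')-\varepsilon/l(s')$ for every candidate $s'$.
2. At the end, $\Delta(s')\le\varepsilon/l(s')$ for every candidate $s'$.

The case $\varepsilon=0$ is TiCom. A timeslot of period $l$ covers about a fraction $1/l$ of the sequence, so the tolerance is proportional to its size. TiCom also discards selected timeslots contained in later ones. This changes no gain and can be done at the end by looking up ancestors.

**Problem Objective.** Compute an $\varepsilon$-greedy run without examining all candidates.

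**Theorem 1.** *Fix $\varepsilon,\rho,\eta\in(0,1)$. There is a randomized algorithm that, given a sequence with $|T|,|F|\ge\rho n$, any $\alpha\in[0,1]$ and any $2\le L\le n$, outputs an $\varepsilon$-greedy run with probability at least $1-1/n$. Its expected time is $O((n+L^3/n)\,n^\eta)$.*

**Conventions.** We assume $n$ is large. Let $\tau$ be the largest number of divisors of an integer up to $n$, so $\tau=\exp(\Theta(\log n/\log\log n))$ [7]. The notation $O^*(\cdot)$ hides a constant power of $\tau$, and constants may depend on $\varepsilon,\rho,\eta$. "With high probability" means with failure probability $n^{-C}$ for any desired constant $C$. We use $O(\log n)$-bit arithmetic and ignore numerical errors of size $n^{-10}$. The divisors of all integers up to $n$ are tabulated once, in time $O(n\log n)$. We write $\omega(x)=\exp(2\pi\sqrt{-1}\,x)$, $\|x\|$ for the distance to the nearest integer, and $\mu$ for the Möbius function.

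## 4 PROPOSED MODEL

### 4.1 Model Formulation

Give weight $w_t=(1-\alpha)\rho n/|T|$ to uncovered $t\in T$, weight $-\alpha\rho n/|F|$ to uncovered $t\in F$, and weight $0$ to all other integers. Then $|w_t|\le1$. Covering a timestamp *erases* its weight, that is, sets it to zero. The *density* of $s$ is
$$f(s)=\frac{l(s)}{n}\sum_{t\in s}w_t .$$
We have $f(s)=\rho\,l(s)\Delta(s)$, and $|f(s)|\le2$ when $l(s)\le n$.

For $s$ of period $l$, define the *excess* $g(s)=\sum_{d\mid l}\mu(l/d)f(s_d)$, so that $f(s)=\sum_{d\mid l}g(s_d)$. With $S(x)=\sum_tw_t\omega(tx)$, orthogonality gives
$$f([l:i])=\frac1n\sum_{a\bmod l}S(a/l)\,\omega(-ai/l),\qquad g([l:i])=\frac1n\sum_{\gcd(a,l)=1}S(a/l)\,\omega(-ai/l).\tag{1}$$

Let $c$ have period $d$, and let $s\subseteq c$ have relative period $e$. The *relative excess* is $g(s|c)=\sum_{u\mid e}\mu(e/u)f(s_{du})$. Möbius inversion gives
$$f(s)-f(c)=\sum_{u\mid e,\ u>1}g(s_{du}|c),\qquad g(s|c)=\sum_{a:\ a\cap c=s}g(a).\tag{2}$$
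The second identity follows by grouping the ancestors $a$ of $s$ according to $\operatorname{lcm}(l(a),d)$.

Let $G(s|c)$ be the maximum of $|g(s|c)|$ over the whole sequence of erasures.

**Lemma 1.** *For every erasure sequence, every timeslot $c$ of period $d\le n$ and every $E\ge1$,*
$$\sum_s\frac{G(s|c)^2}{e}=O\!\left(\Big(1+\frac{dE^2}{n}\Big)\log^2(2E)\right),$$
*where $s$ ranges over the timeslots in $c$ with relative period $e\le E$.*

*Proof.* The large sieve [11] states that for any numbers $v_0,\dots,v_{N-1}$,
$$\sum_{e\le E}\ \sum_{\substack{a\bmod e\\ \gcd(a,e)=1}}\Big|\sum_jv_j\omega(ja/e)\Big|^2\le(N+E^2)\sum_j|v_j|^2.$$
Apply it to the $N\le2n/d$ weights along $c$. Formula (1) for this subsequence and Parseval's identity give, for any weight vector,
$$\sum_s\frac{g(s|c)^2}{e}\le\frac{d^2}{n^2}\Big(\frac{2n}{d}+E^2\Big)\sum_{t\in c}w_t^2.\tag{3}$$

List the timestamps in order of erasure, with those never erased last. At any time, the weight vector is the initial one restricted to a suffix of this list. Choose a maximizing time for each of the at most $E^2$ timeslots $s$. These times cut the list into at most $E^2+1$ pieces, which we group dyadically in $J=O(\log 2E)$ levels.

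Each chosen suffix is a disjoint union of $O(J)$ groups. By Cauchy–Schwarz, $G(s|c)^2$ is at most $O(J)$ times the sum, over all groups, of $g(s|c)^2$ computed from that group alone. The groups of one level are disjoint, so their squared weights in $c$ total at most $2n/d$. Summing (3) over all groups proves the lemma. ∎

### 4.2 Problem Complexity

The randomized Strong Exponential Time Hypothesis (SETH) [9] says that no $\delta>0$ allows $r$-SAT on $N$ variables to be solved with bounded error in time $O(2^{(1-\delta)N})$ for every $r$.

**Theorem 2.** *Assume randomized SETH. Fix $\alpha,\lambda\in(1/2,1)$ and $c>0$, and let $L=\lfloor n^\lambda\rfloor$. No bounded-error algorithm computes an $\varepsilon$-greedy run, for a given $\varepsilon$, in time $O(L^{2-c})\,\varepsilon^{-O(1)}$. This holds even if no observation is missing and $|T|,|F|\ge n/3$. In particular, an exact run cannot be computed in time $O(L^{2-c})$.*

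*Proof.* Decrease $c$ so that $1/\lambda<2-c$, and fix a large integer $A$ depending only on $c$. Take an $r$-CNF formula with $N$ variables, where $r\ge2$. Let $m$ be least with $(2A-4)\log_2m\ge\lceil N/m\rceil$. Split the variables into $m$ parts of size at most $\lceil N/m\rceil$, and put $P=m^A$.

First, we choose primes. By the prime number theorem and the pigeonhole principle, some interval $(P_0,2^{1/m}P_0]\subseteq(P,2P]$ contains at least $P/(2m\log P)$ primes. From these, give each part its own group of $m^{A-3}$ primes. A *label* is a pair $(p,x)$ with $1\le x\le(p-1)/2$. Each group has at least $m^{2A-4}$ labels, which we map onto the assignments of its part.

Put $L=\lfloor4P_0^m\rfloor$ and $n=\lceil L^{1/\lambda}\rceil$. Twice the product of any $m$ chosen primes is at most $L$, while the product of any $m+1$ exceeds $L$. Also $\log_2L\le(1+o(1))AN/(2A-4)$.

Second, we encode the clauses. Let $q$ range over the products of $r$ primes from distinct groups, and let $M$ be the number of these products. Let $t_p$ be the residue of $t$ modulo $p$ of least absolute value. Define $\phi_q(t)=\prod_{p\mid q}\operatorname{sign}(t_p)$ if all these $t_p$ are nonzero and the labels $(p,|t_p|)$ satisfy every clause whose variables lie in the corresponding $r$ parts. Otherwise let $\phi_q(t)=0$.

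The function $\phi_q$ is odd in each $t_p$. By the Chinese Remainder Theorem, its mean along $[l:i]$ is $\phi_q(i)$ if $q\mid l$, and is $0$ otherwise. Put $V(l,i)=\sum_{q\mid l}\phi_q(i)$. For $l\le L$, this integer is at most $\binom mr$. Equality forces $l$ to have one prime from each group and the labels of $i$ to satisfy the formula. Conversely, a satisfying assignment gives equality for some even $l\le L$ and even $i$.

Third, we write down the sequence. Define $\theta$ by
$$\theta+(1-\theta)\frac{\binom mr-1/2}{M}=2\alpha-1 .$$
Since $\binom mr=o(M)$, we have $\theta\to2\alpha-1\in(0,1)$. On the first $\theta n$ timestamps let $o_t=(-1)^t$. Cut the rest into $2M$ segments of equal length, up to rounding, two for each $q$. On both, let $o_t=\phi_q(t)$ where this is nonzero. Where it is zero, use $1$ on the first segment and $-1$ on the second.

Each segment has period at most $(2P)^r$, and both $(2P)^r$ and $M$ are polylogarithmic in $n$. So for $s=[l:i]$ with $1\le l\le L$,
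$$x(s):=\frac ln\sum_{t\in s}o_t=\theta(-1)^i\,\mathbf 1[2\mid l]+(1-\theta)\frac{V(l,i)}{M}\pm n^{-\Omega(1)}.$$
The case $l=1$ shows that $|T|$ and $|F|$ are $(1/2\pm n^{-\Omega(1)})n$. Hence the initial gains satisfy
$$l\,\Delta(s)=x(s)+1-2\alpha\pm n^{-\Omega(1)}.$$

Finally, let $\varepsilon=(1-\theta)/(4M)$. If the formula is satisfiable, some candidate has $\Delta(s)>\varepsilon/l$. Otherwise every gain is negative. So an $\varepsilon$-greedy run is nonempty exactly when the formula is satisfiable. Building the sequence and running the supposed algorithm takes time $L^{2-c}N^{O(1)}=O(2^{(1-c/4)N})$ when $A$ is large. This holds for every $r$ and contradicts SETH. ∎

### 4.3 Solution

We may prove Theorem 1 with $n^{3\eta}$ in place of $n^\eta$ and with $\eta<1/3$. If $L>n^{1-\eta}$, the exact implementation of [18] with a heap takes time $O(nL\log n)$, which suffices. If $L<n^{2/3}$, we build our structures for the bound $\lceil n^{2/3}\rceil$ and select only periods up to the original $L$. We therefore assume $n^{2/3}\le L\le n^{1-\eta}$.

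#### 4.3.1 Finding large excesses

The next lemma will be applied to batches of erased weights, so its cost must be proportional to the size of the batch.

**Lemma 2.** *Let weights $|w_t|\le1$ be supported on a given set $B$ of $b\ge1$ timestamps, and let $\tau^{-O(1)}\le\gamma\le1$. In expected time $O^*(b+bL^3/n^2)$ one can output a list that, with high probability, contains every timeslot of period at most $L$ with $|g(s)|\ge\gamma$.*

*Proof.* We treat each range $\Lambda/2\le l<\Lambda$ separately, where $\Lambda\le2L$ is a power of two. Put $k=n/\Lambda\ge n^\eta/2$. It suffices to spend expected time $O^*(R)$, where $R=b+b\Lambda/k^2$.

**Case 1: $b\le k^2$.** Put $\sigma=\gamma/\tau$. If $|g(s)|\ge\gamma$, then $s$ has an ancestor $c$, of period $d$, that is *dense* in the sense that $|B\cap c|\ge\sigma n/d$. Note that $\sigma n/d\ge\sigma k\ge4$. A uniformly random pair from $B$ consists of distinct elements of $c$ with probability at least $(\sigma k)^2/(2b^2)\ge\sigma^2/(2b)$.

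Draw $O^*(b)$ pairs. For each pair of distinct timestamps, record the at most $\tau$ timeslots of period below $\Lambda$ that contain both. Test each recorded timeslot on $O^*(1)$ of its timestamps, chosen at random. With high probability we keep every dense timeslot and none with $|B\cap c|<\sigma n/(2d)$.

Counting pairs gives $\sum_c\frac12(\sigma n/2d)^2\le\tau b^2$, summed over the timeslots kept. Output all timeslots of period below $\Lambda$ inside them. Their number is at most $\sum_c(\Lambda/d)^2=O^*(b^2/k^2)=O^*(b)$.

**Case 2: $b>k^2$.** Now $\Lambda\le R$. Put
$$\delta=\gamma^2/\tau,\qquad Q=\Lambda+\lceil2b/\delta\rceil=O^*(R),\qquad H=\lceil Q/k\rceil .$$
Then $2\le H\le2Q/k\le Q$ and $b/k\le\delta H/2$.

For a period $l$ in the range, let $y_a=(l/n)S(a/l)$ if $\gcd(a,l)=1$, and $y_a=0$ otherwise. By (1), $g([l:i])=\frac1l\sum_ay_a\omega(-ai/l)$. Moreover,
$$|y_a|\le\frac bk\le\frac{\delta H}2,\qquad\frac1l\sum_a|y_a|^2\le\sum_if([l:i])^2\le\frac{2b}{k}\le\delta H .$$
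Define
$$\Phi_l(h)=\frac1l\sum_a\min\big(|y_a|,\,|y_a|^2/h\big).$$
This function is continuous and nonincreasing, and $\Phi_l(H)\le\delta$. Let $h_l^*$ be the least $h\in[1,H]$ with $\Phi_l(h)\le\delta$. We will first bound $h^*_l$ from above, and then locate the large excesses from about that many values $y_a$.

*Step 0: shared access to the $y_a$.* A *frame* consists of a uniformly random prime $q\in(Q,2Q]$ and an independent uniform $\beta\in[0,1)$. For each $l$, let $\bar q$ be the inverse of $q$ modulo $l$, and put
$$a(r)=\bar q\,(\lfloor\beta l\rfloor+r)\bmod l .$$
We use two facts.

- (i) Given $q$, each $a(r)$ is uniform modulo $l$.
- (ii) For an integer $D$, the residue $\bar qD\bmod l$ takes each value with probability $O(\gcd(D,l)\log n/l)$.

For (ii), the value determines $q$ modulo $l/\gcd(D,l)\le Q$, and $(Q,2Q]$ contains $\Omega(Q/\log n)$ primes.

Fix a real shift $\theta$ and consider the grid $x_\xi=(\beta+\theta+\xi)/q$, with $\xi$ taken modulo $q$. For $0\le r<H$, write
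$$q\,a(\lfloor\theta l\rfloor+r)=\lfloor\beta l\rfloor+\lfloor\theta l\rfloor+r+l\xi .$$
Then $a(\lfloor\theta l\rfloor+r)/l$ lies within $H/(lq)\le4/n$ of $x_\xi$ modulo 1. Since $H<q$, distinct $r$ give distinct $\xi$.

Let $S_\nu(x)=\sum_t(t/n)^\nu w_t\omega(tx)$. Folding the modulated weights modulo $q$ and applying one FFT of length $q$ gives $S_\nu$ on the whole grid. Within $4/n$ of a grid point, $O(\log n)$ terms of
$$S(x+z)=\sum_\nu\frac{(2\pi\sqrt{-1}\,nz)^\nu}{\nu!}S_\nu(x)$$
suffice. So after $O^*(R)$ preprocessing, shared by all $l$, each $y_{a(\lfloor\theta l\rfloor+r)}$ costs $O^*(1)$.

*Step 1: choosing sample sizes.* Take a frame and the shift $\theta=0$. Let $M_\xi=\sum_\nu(8\pi)^\nu|S_\nu(x_\xi)|/\nu!$, which bounds $|S|$ within $4/n$ of $x_\xi$. Averaging over $\beta$ and using Parseval's identity gives $\mathbb E\sum_\xi M_\xi^2=O(Qb)$.

Independently round each $M_\xi^2/(bH)$ to an adjacent integer $N_\xi$ with the same mean. For each $\xi$ with $N_\xi>0$, list the reduced fractions with denominator below $\Lambda$ within $4/n$ of $x_\xi$. They are at least $\Lambda^{-2}$ apart, so there are $O(1+\Lambda/k)$ of them. Continued fractions and the Farey recurrence [7] produce them in $O^*(1+\Lambda/k)$ time. For each listed denominator $l$, add $N_\xi$ to a counter $C_l$. Then
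$$\mathbb E\sum_lC_l=O\big((Q/H)(1+\Lambda/k)\big)=O(k+\Lambda),$$
and the expected listing time is $O^*(k+\Lambda)$. Set
$$h_l=\min\Big(H,\ \Big\lceil\frac{4b(C_l+4)}{\delta k^2}\Big\rceil\Big),\qquad\text{so that}\qquad\mathbb E\sum_lh_l=O^*(R).$$

We claim that $h_l\ge h_l^*$ with probability $\Omega(1/(\tau\log n))$. We may assume $h_l^*>1$. Then the numbers $\varphi_a=\min(|y_a|,|y_a|^2/h^*_l)$ have mean $\delta$ and are at most $\delta H$.

Let $X=\sum_{r<H}\varphi_{a(r)}$. By (i), $\mathbb EX=\delta H$, and the diagonal terms contribute at most $(\delta H)^2$ to $\mathbb EX^2$. By (i) and (ii), a pair $r\ne r'$ contributes $O(\delta^2\gcd(r-r',l)\log n)$. Since $\sum_{D=1}^H\gcd(D,l)\le H\tau$, we get $\mathbb EX^2=O(\tau\log n)(\delta H)^2$. By the Paley–Zygmund inequality, $X\ge\delta H/2$ with probability $\Omega(1/(\tau\log n))$.

For such a frame, $\sum_{r<H}|y_{a(r)}|^2\ge h_l^*\delta H/2$. The nonzero terms come from reduced fractions attached to distinct grid points, and $|y_a|\le|S(a/l)|/k$. So the conditional mean $\bar C$ of $C_l$ is at least $h^*_l\delta k^2/(2b)$. Each $N_\xi$ enters $C_l$ at most once, because $8/n<1/l$. Hence the conditional variance is at most $\bar C$, and Chebyshev's inequality gives $C_l+4\ge\bar C/2$ with probability at least $1/2$. This proves the claim.

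We repeat this step $O(\tau\log^2n)$ times and keep the largest $h_l$. With high probability, $\Phi_l(h_l)\le\delta$ for all $l$.

*Step 2: locating offsets.* Take a fresh frame and let $J=\log_2\Lambda$. For each $l$, put $h=h_l$, $m_0=0$, and $m_j=\lfloor2^jl/\Lambda\rfloor$ for $1\le j\le J$. Thus $m_1=1$, $m_J=l$, and $m_{j+1}\le3m_j$ for $j\ge1$. Using the shifts $0$ and $2^j/\Lambda$, compute
$$Y_j(x)=\frac1h\sum_{r<h}y_{a(m_j+r)}\,\omega(-rx)$$
by FFT at all multiples $x$ of $1/(4h)$. The total cost is $O^*(R+\sum_lh_l)$.

For the analysis, set to zero every $y_a$ with $|y_a|>h$. Let $g'(i)$ be the value that then replaces $g([l:i])$. The bound $\Phi_l(h)\le\delta$ gives
$$|g'(i)-g([l:i])|\le\delta,\qquad\sum_i|g'(i)|^2\le\delta h .$$
It also shows that at most a fraction $\delta/h$ of the $y_a$ were changed. By (i), with probability at least $1-(J+1)\delta$ the algorithm reads none of them. In that event,
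$$Y_j(x)=\sum_ig'(i)\,\omega\big((\lfloor\beta l\rfloor+m_j)z_i\big)\,\mathcal D(z_i-x),\tag{4}$$
where $z_i=\bar qi/l$ and $\mathcal D(z)=\frac1h\sum_{r<h}\omega(rz)$.

Fix $i$ with $|g([l:i])|\ge\gamma$, and let $x$ be the multiple of $1/(4h)$ nearest to $z_i$. The $i$th term of (4) has modulus at least $\gamma/4$. For $i'\ne i$,
$$|\mathcal D(z_{i'}-x)|\le\min\big(1,\ 1/(h\|z_{i'}-z_i\|)\big).$$
Modulo 1, the difference $z_{i'}-z_i$ is a nonzero multiple of $1/v$, where $v=l/\gcd(i'-i,l)$. By (ii), each value has probability $O(\log n/v)$. Therefore
$$\mathbb E|\mathcal D(z_{i'}-x)|^2=O\Big(\frac{\log n}{v}\sum_{u\ge1}\min\Big(1,\frac{v^2}{h^2u^2}\Big)\Big)=O\Big(\frac{\log n}h\Big).$$

Given $q$, the terms on the right of (4) are orthogonal over $\beta$. So the terms with $i'\ne i$ have a sum of mean square $O(\delta\log n)$. By Markov's inequality, with probability $1-O(\log^2n/\tau)=1-o(1)$ this sum has modulus at most $\gamma/100$ for every $j$.

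The argument of $Y_j(x)/Y_0(x)$ then gives $m_jz_i$ modulo 1 within $1/20$. In particular, $j=1$ gives $z_i$ within $1/20$. If $z_i$ is known within $1/(20m_j)$, then $m_{j+1}z_i$ is known within $3/20$, so the next measurement gives $z_i$ within $1/(20m_{j+1})$. At $j=J$ this determines $z_i$, and hence $i$.

We run this decoding at all $4h$ points $x$ and output the resulting timeslots. Repeating Step 2 $O(\log n)$ times completes the proof. ∎

#### 4.3.2 Maintaining the excesses

**Lemma 3.** *Let $\tau^{-O(1)}\le\gamma\le1$. Under adaptively chosen erasures, one can maintain a sparse table $\hat g$ in total expected time $O^*(n+L^3/n)$. With high probability, the following hold at the start and after every erasure, for all $s$ of period at most $L$:*

- *(a) $|\hat g(s)-g(s)|\le\gamma$.*
- *(b) If $\hat g(s)$ has ever been nonzero, then $|g(s)|\ge\gamma/4$ at some time.*
- *(c) The entry $\hat g(s)$ has changed $O^*(1)$ times.*

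*Proof.* All entries start at zero. To *refresh* $s$, estimate $g(s)$ within $\gamma/8$ by sampling $O^*(1)$ timestamps of each ancestor. Overwrite $\hat g(s)$ if it differs from the estimate by more than $\gamma/2$. After a refresh, the error is at most $5\gamma/8$.

Put $\gamma'=\gamma/(8\log_2n)$. At the start, apply Lemma 2 with threshold $\gamma'$ to the whole weight vector and refresh the listed timeslots. Number the erasures consecutively. Whenever a dyadic interval of erasure numbers is completed, do the same with the weights erased in that interval. The batch sizes total $O(n\log n)$, which gives the time bound. Each call uses fresh randomness after its input is fixed, so adaptivity does no harm.

The erasures since the last refresh of $s$, or since the start, split into at most $2\log_2n+2$ completed dyadic intervals. None of them listed $s$. By linearity, together they changed $g(s)$ by at most $3\gamma/8$. This proves (a).

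The first overwrite requires $|g(s)|\ge3\gamma/8$, which proves (b). Between two overwrites $g(s)$ changes by at least $\gamma/4$, while its total variation is at most $2\tau$. This proves (c). ∎

#### 4.3.3 Tracking representatives

Set
$$\varepsilon_0=\frac{\rho\varepsilon}6,\qquad\gamma=\frac{\varepsilon_0}{8\tau^2},\qquad K=\frac nL,\qquad W=\frac{\log^2n}{\varepsilon_0^4}.$$
From now on all timeslots have period at most $L$. Define
$$\hat f(s)=\sum_{d\mid l(s)}\hat g(s_d),\qquad\hat g(s|c)=\sum_{a:\ a\cap c=s}\hat g(a).$$
These satisfy (2), and each is within $\tau\gamma\le\varepsilon_0$ of its true value.

An *atom* is a timeslot whose entry $\hat g$ has ever been nonzero. It is *short* if its period is at most $K$, and *long* otherwise. A timeslot is *smooth* if its period has no prime factor above $W$. The *root* of $s$ is its smooth ancestor of largest period.

Let $c$ be a proper ancestor of $s$ with the same root. The relative period $e$ then has no prime factor up to $W$. Put
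$$\kappa(c,s)=\sqrt e\;\hat g(s|c)^2\quad\text{if }e\le K\text{ and }|\hat g(s|c)|\ge2\tau\gamma ,$$
and put $\kappa(c,s)=0$ in all other cases. The *potential* is $\pi(s)=1$ for smooth $s$, and otherwise
$$\pi(s)=\sum_c\pi(c)\,\kappa(c,s).$$

We maintain a growing set of *tracked* timeslots. A tracked timeslot becomes *active*, permanently, once its potential is at least $1/\tau$. The rules are:

- **R1.** Track every smooth timeslot.
- **R2.** Track every timeslot contained in a long atom.
- **R3.** If $c$ is active, $a$ is a short atom, and $a\cap c$ is a timeslot of period at most $L$, track $a\cap c$.

**Algorithm 1**

1. Initialize $\hat g$ by Lemma 3 and apply R1–R3 exhaustively.
2. Call a tracked candidate $s$ *eligible* if $\hat f(s)\ge2\varepsilon_0$. If none is eligible, stop.
3. Select an eligible $s$ that maximizes $(\hat f(s)-\varepsilon_0)/l(s)$.
4. Erase the remaining weights in $s$ one at a time. After each erasure, update $\hat g$ and apply R1–R3 exhaustively. Go to step 2.

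## 5 ANALYSIS

We condition on the conclusions of Lemma 3. Their failure probability is small enough not to affect the expected time, since the algorithm can be cut off after polynomially many steps.

### 5.1 Effectiveness Study

**Lemma 4.** *Whenever step 2 is reached, every timeslot $s$ has a tracked ancestor $c$ with $|\hat f(s)-\hat f(c)|\le\varepsilon_0$.*

*Proof.* If $s$ lies in a long atom, take $c=s$. So assume that every atom containing $s$ is short.

Consider the ancestors of $s$ that have the same root as $s$. Call such an ancestor $c$ *good* if $|\hat f(s)-\hat f(c)|\le\varepsilon_0$. Suppose $c$ has period $d$ and is not good, and put $v=l(s)/d$. By (2),
$$\Big|\sum_{e\mid v,\ e>1}\hat g(s_{de}|c)\Big|>\varepsilon_0 .$$
A nonzero term has $s_{de}=a\cap c$ for some short atom $a$, so $e\le l(a)\le K$. The terms of modulus below $2\tau\gamma$ contribute at most $\varepsilon_0/4$.

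The prime factors of $v$ exceed $W$, so there are at most $\log n/\log W$ of them, counted with multiplicity. Hence
$$\sum_{e\mid v,\ e>1}e^{-1/2}\le(1+W^{-1/2})^{\log n/\log W}-1\le\exp(\varepsilon_0^2/\log W)-1\le\varepsilon_0^2/2 .$$
Cauchy–Schwarz now gives
$$\sum_{e\mid v,\ e>1}\kappa(c,s_{de})\ \ge\ \frac{(3\varepsilon_0/4)^2}{\varepsilon_0^2/2}\ >\ 1 .$$

For the proof only, run a random walk from the root of $s$. From an ancestor $c$ that is not good, move to $s_{de}$ with probability proportional to $\kappa(c,s_{de})$. Stop at the first good ancestor. The walk stops because the period grows and $s$ is good.

Each transition probability is at most the corresponding $\kappa$. By induction, the walk visits $c$ with probability at most $\pi(c)$. There are at most $\tau$ ancestors, so the probability of visiting one with $\pi(c)<1/\tau$ is less than 1.

Hence some possible path of the walk has potential at least $1/\tau$ throughout. Its first timeslot is active by R1. Each step has $\kappa>0$, so it intersects the current timeslot with a short atom. By R3 and induction, the whole path is tracked and active, including its good endpoint. ∎

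We now check that Algorithm 1 produces an $\varepsilon$-greedy run. Let $s'$ be any candidate. There is a tracked candidate $c$ with
$$l(c)\le l(s')\quad\text{and}\quad\hat f(c)\ge f(s')-4\varepsilon_0 .$$
Indeed, we can take the ancestor from Lemma 4 unless it is $[1:0]$. In that case we take the denser of $[2:0]$ and $[2:1]$. Both are tracked, and their densities average to $f([1:0])$.

If $f(s')\ge6\varepsilon_0$, then $c$ is eligible. So at termination every candidate has $f(s')<6\varepsilon_0$, that is, $\Delta(s')<\varepsilon/l(s')$.

A selected $s$ has $f(s)\ge\varepsilon_0>0$. If $f(s')\ge6\varepsilon_0$, then
$$\frac{f(s)}{l(s)}\ge\frac{\hat f(s)-\varepsilon_0}{l(s)}\ge\frac{\hat f(c)-\varepsilon_0}{l(c)}\ge\frac{f(s')-6\varepsilon_0}{l(s')} .$$
If $f(s')<6\varepsilon_0$, the inequality between the two ends holds because the right end is negative. Dividing by $\rho$ gives $\Delta(s)\ge\Delta(s')-\varepsilon/l(s')$.

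### 5.2 Efficiency Study

**Cost of R1.** Let $Z$ be the sum of $l^{-1/2}$ over all integers $l$ with no prime factor above $W$. By Chebyshev's estimate for primes,
$$Z=\prod_{p\le W}(1-p^{-1/2})^{-1}=\exp\big(O(\sqrt W/\log W)\big)=O^*(1).$$
There are $l$ timeslots of period $l$, so $\sum_{s\text{ smooth}}l(s)^{-3/2}\le Z$. Thus R1 tracks at most $ZL^{3/2}$ timeslots.

**Cost of R2.** Apply Lemma 1 with $c=[1:0]$ and use Lemma 3(b). There are $O^*(D+D^3/n)$ atoms with period in $(D/2,D]$, and each contains at most $(2L/D)^2$ timeslots. Summing over dyadic $D$ with $K<D\le2L$ gives $O^*(L^2/K+L^3/n)=O^*(L^3/n)$.

**Active timeslots.** If $\kappa(c,s)\ne0$, then $|\hat g(s|c)|\le2|g(s|c)|$. So at all times $\kappa\le\kappa^*$, where $\kappa^*(c,s)=4\sqrt e\,G(s|c)^2$ for $W<e\le K$, and $\kappa^*=0$ otherwise. Define $\pi^*$ from $\kappa^*$ as $\pi$ was defined from $\kappa$. Then $\pi\le\pi^*$ at all times.

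For a timeslot $c$, put $E_c=\min(K,L/l(c))$, and note that $l(c)E_c^2\le KL=n$. Applying Lemma 1 to dyadic ranges of $e\in(W,E_c]$ gives
$$\sum_s\kappa^*(c,s)\,e^{-3/2-\eta}=O\Big(\sum_{j:\ 2^j>W}j^22^{-\eta j}\Big)\le\frac12 ,$$
since $W\to\infty$. So the finite sum $\Sigma=\sum_s\pi^*(s)\,l(s)^{-3/2-\eta}$ satisfies $\Sigma\le Z+\Sigma/2$. Every timeslot that ever becomes active has $\pi^*\ge1/\tau$. Therefore
$$\sum_{c\text{ active}}l(c)^{-3/2}\le2\tau ZL^\eta.\tag{5}$$

**Cost of R3.** For each timeslot $u$ we keep, when they are nonempty, two search trees ordered by period. One holds the active timeslots inside $u$, and the other holds the short atoms inside $u$. A new active timeslot or short atom is inserted at all its ancestors $u$. At each of them, we scan the opposite tree as long as
$$l(a)\,l(c)\le L\,l(u).$$
This finds every pair to which R3 applies, because such a pair shares an ancestor of period $\gcd(l(a),l(c))$.

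We count the scanned triples $(c,u,a)$. Fix $c$ and $u$, and let $d=l(u)$. The atom $a$ has relative period $e\le E_c$ in $u$. Every squarefree divisor of $de$ is uniquely the product of a divisor of $e$ and a divisor of $d$ coprime to $e$. Hence
$$g(a)=\sum_{v\mid d,\ \gcd(v,e)=1}\mu(v)\,g(a_{de/v}\,|\,u_{d/v}).$$
By Lemma 3(b), some such $v$ has $G(a_{de/v}|u_{d/v})\ge\gamma/(4\tau)$. Since $dE_c^2\le n$, Lemma 1 leaves $O^*(E_c)$ possibilities for $a_{de/v}$ for each $v$. Each determines $a=a_{de/v}\cap u$.

There are at most $\tau^2$ choices of $u$ and $v$. By (5), the number of triples is
$$O^*\Big(\sum_{c\text{ active}}\frac{L}{l(c)}\Big)=O^*\Big(L^{3/2}\sum_{c\text{ active}}l(c)^{-3/2}\Big)=O^*(L^{3/2+\eta}).$$

**Remaining work.** Each tracked timeslot is registered with its ancestors. Its values $\hat f$ and $\pi$ depend only on their entries $\hat g$, and are recomputed in $O^*(1)$ time after an update changes one of them. By Lemma 3(c), this happens $O^*(1)$ times per timeslot. A heap holds the eligible candidates.

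Each selected $s$ raises the score by at least $\varepsilon/(6l(s))$, and the score lies in $[0,1]$. So scanning the selected timeslots takes total time $O(\sum_sn/l(s))=O(n/\varepsilon)$.

Since $L\ge n^{2/3}$, we have $L^{3/2}\le L^3/n$. Together with Lemma 3, the total expected time is $O^*(n+n^\eta L^3/n)$. This proves Theorem 1. ∎

### 5.3 Higher Accuracy

A simpler algorithm matches Theorem 2.

**Theorem 3.** *Fix $\rho>0$. Given $\varepsilon\in(0,1)$, $2\le L\le n$ and a sequence with $|T|,|F|\ge\rho n$, an $\varepsilon$-greedy run can be computed with high probability in time $(n+L^2)\,n^{o(1)}\varepsilon^{-4}$.*

*Proof.* Track all candidates, and maintain $\hat f$ directly by the procedure of Lemma 3, with $f$ in place of $g$ and $\gamma=\varepsilon_0$. If $\gamma'n/L<2$, the exact $O(nL\log n)$ implementation already meets the bound.

Otherwise, replace Lemma 2 as follows. A timeslot whose density from a batch of size $b$ has modulus at least $\gamma'$ contains at least $\gamma'n/L\ge2$ of the batch's timestamps. With high probability it therefore contains a pair of distinct timestamps among $O(1+(bL/\gamma'n)^2\log n)$ random pairs from the batch. We list the at most $\tau$ timeslots through each such pair.

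Over all batches we draw $O(n+L^2\gamma'^{-2}\log n)$ pairs, and each refresh costs $O(\gamma^{-2}\log n)$. The argument of Section 5.1 applies with each candidate as its own representative. ∎

## 6 CONCLUSION

Greedy detection of multiple periods does not have to examine every timeslot. At fixed accuracy and fixed densities of positive and negative observations, a whole run takes almost linear time for periods up to $n^{2/3}$. With polynomial dependence on the accuracy, the almost linear range extends to $n^{1/2}$. Under randomized SETH, for $1/2<\alpha<1$, that exponent cannot be raised.

Several questions remain. We do not know whether $2/3$ is the best exponent at fixed accuracy. Theorem 1 does not cover sequences in which only a vanishing fraction of the timestamps is observed. Finally, our results are asymptotic: the hidden factors are large, and we have not implemented the algorithms.

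## REFERENCES

[1] R. Alweiss, S. Lovett, K. Wu, J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics* 194, 2021.

[2] A. Amir, A. Apostolico, T. Gagie, G. M. Landau. String cadences. *Theoretical Computer Science* 698, 2017.

[3] C. Anderson, M. D. Dahleh. Rapid computation of the discrete Fourier transform. *SIAM J. Scientific Computing* 17, 1996.

[4] J. L. Bentley, J. B. Saxe. Decomposable searching problems I. *J. Algorithms* 1, 1980.

[5] M. Funakoshi, Y. Nakashima, S. Inenaga, H. Bannai, M. Takeda, A. Shinohara. Detecting k-(sub-)cadences and equidistant subsequence occurrences. arXiv:2002.06796, 2020.

[6] A. C. Gilbert, S. Guha, P. Indyk, S. Muthukrishnan, M. Strauss. Near-optimal sparse Fourier representations via sampling. *STOC*, 2002.

[7] G. H. Hardy, E. M. Wright. *An Introduction to the Theory of Numbers.* Oxford University Press.

[8] H. Hassanieh, P. Indyk, D. Katabi, E. Price. Nearly optimal sparse Fourier transform. *STOC*, 2012.

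[9] R. Impagliazzo, R. Paturi. On the complexity of k-SAT. *J. Computer and System Sciences* 62, 2001.

[10] Z. Li, J. Wang, J. Han. Mining event periodicity from incomplete observations. *KDD*, 2012.

[11] H. L. Montgomery. The analytic principle of the large sieve. *Bulletin of the AMS* 84, 1978.

[12] V. Morello et al. Optimal periodicity searching: revisiting the fast folding algorithm for large-scale pulsar surveys. arXiv:2004.03701, 2020.

[13] D. H. Staelin. Fast folding algorithm for detection of periodic pulse trains. *Proceedings of the IEEE* 57, 1969.

[14] L. J. Stockmeyer, A. R. Meyer. Word problems requiring exponential time. *STOC*, 1973.

[15] P. P. Vaidyanathan. Ramanujan sums in the context of signal processing, Part I. *IEEE Trans. Signal Processing* 62, 2014.

[16] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science* 348, 2005.

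[17] L. Xu, E. Oja, P. Kultanen. A new curve detection method: randomized Hough transform. *Pattern Recognition Letters* 11, 1990.

[18] Q. Yuan, J. Shang, X. Cao, C. Zhang, X. Geng, J. Han. Detecting multiple periods and periodic patterns in event time sequences. *CIKM*, 2017.
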